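\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\RR{\mathbb R}\def\XX{\mathbb X}\def\YY{\mathbb Y}
\def\BB{\mathbb B}\def\Sp{\mathbb S}\def\EE{\mathbb E}
\def\mfc{\mathfrak C}\def\Ex{\mathcal E_x}\def\one{\mathbf 1}
\def\err{\mathsf{err}}\def\dist{\mathsf{dist}}\def\supp{\mathsf{supp}}
\def\prob{\mathsf{Prob}}\def\vol{\mathsf{vol}}\def\dd{\,\mathrm d}

\begin{document}
\title{Sharp and strongly tractable bounds for general shallow networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We sharpen the main theorem of Mhaskar and Mao on the uniform approximation of $x\mapsto\int_\YY G(x,y)\dd\tau(y)$ by networks $\sum_{i=1}^Na_iG(x,y_i)$ on compact metric spaces. Under weaker hypotheses, we obtain a larger exponent with tractable constants, and show that in general neither this exponent nor the accompanying logarithm can be improved. We then give a condition on $G$ that removes both the logarithm and all assumptions on $\tau$. For ReLU$^\gamma$ networks on $\Sp^q$, it yields the optimal rate $N^{-1/2-(2\gamma+1)/(2q)}$ for every real $\gamma>0$. The best constant in this estimate is of order $q^{(1-\gamma)/2}$ if $\gamma<1$, and of order one, independently of the dimension, if $\gamma\ge1$. As a further application, every zonoid in $\RR^d$ is approximated with relative error $\varepsilon$ by a sum of $c\,d\,\varepsilon^{-2(d-1)/(d+2)}$ segments, where $c$ is absolute.
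\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

If only the smoothness of a function is known, the cost of approximating it typically grows exponentially with the number of variables. Since the work of Barron \cite{Barron}, a standard way around this curse of dimensionality has been to assume that the function is an average of neurons. We study the following quantities.

\begin{definition}
Let $\XX,\YY$ be compact metric spaces, $G:\XX\times\YY\to\RR$, and $\tau$ be a finite signed Borel measure on $\YY$. Write
$$f_\tau(x)=\int_\YY G(x,y)\dd\tau(y).$$
If $\tau'$ is supported on at most $N$ points, then $f_{\tau'}$ is a \textbf{$G$-network with $N$ neurons}. We denote by $\dist_N(\tau)$ the infimum of $\sup_\XX|f_\tau-f_{\tau'}|$ over all such $\tau'$. We denote by $\err_N(\tau)$ the same infimum under these restrictions: $\supp(\tau')\subset\supp(\tau)$, $|\tau'|_{TV}\le|\tau|_{TV}$, and if $\tau$ is positive, then $\tau'$ is positive with the same mass.
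\end{definition}

Our upper bounds concern $\err_N$, and our lower bounds concern the smaller quantity $\dist_N$. An estimate $\err_N(\tau)\le CN^{-\beta}|\tau|_{TV}$ with $\beta\ge1/2$ is \emph{tractable} if $C$ grows at most polynomially with the dimensions, and \emph{strongly tractable} if $C$ does not depend on them.

Two kinds of estimates are available. Those of Mhaskar and Mao \cite{MM} are tractable and apply to general kernels, but they restrict the measure and carry a logarithm. Those of Matou\v sek \cite{Mat}, Siegel \cite{Siegel} and Li \cite{Li} are optimal in $N$, but they concern particular kernels, and their constants depend on the dimension in an unspecified way. Our aim is to have the optimal rate and control of the constant together.

First, we improve the exponent in the main theorem of \cite{MM}, in its full generality, and give a matching lower bound. The lower bound shows that the logarithm cannot be removed under those hypotheses. Second, we prove a general theorem without the logarithm, valid for all measures, under a different hypothesis. For $G(x,y)=(x\cdot y)_+$ on the sphere $\Sp^q$, it leads to
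$$\err_N(\tau)\le c\,N^{-\frac12-\frac3{2q}}|\tau|_{TV}\qquad\text{for all }q,\ N,\ \tau,$$
with an absolute constant $c$.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} fixes the notation. The general theorems appear in Section~\ref{sec:main}, and their applications to ReLU$^\gamma$ networks and zonoids in Section~\ref{sec:examples}. Section~\ref{sec:prelim} develops the tools for the proofs, which occupy Sections~\ref{sec:pfmain} and~\ref{sec:pfex}.

\section{Related Works}\label{sec:related}

Networks on general metric spaces were studied by Mhaskar \cite{Mh}, who adapted the random quadrature method of Bourgain and Lindenstrauss \cite{BL}. Mhaskar and Mao \cite{MM} made the constants tractable. For ReLU$^\gamma$ networks on $\Sp^q$ with $\gamma\ge1$, they assume that $|\tau|$ is dominated by a multiple of the volume measure, and this multiple enters the constant. They obtain the rate $\sqrt{\log N}\,N^{-1/2-(2\gamma+1)/(2q)}$ for integer $\gamma$. Their exponent is smaller for other $\gamma$, and also when the error is measured on a sphere of higher dimension. For spectral Barron classes, Klusowski and Barron \cite{KB} give explicit constants with a logarithm and a smaller exponent.

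In a fixed dimension, the ReLU problem is closely tied to the approximation of zonoids by zonotopes \cite{Bach}. The lower bound for zonoids is due to Bourgain, Lindenstrauss and Milman \cite{BLM}, and Matou\v sek \cite{Mat} matched it for $q\ge4$. Siegel \cite{Siegel} settled the remaining dimensions and proved the rate $N^{-1/2-(2\gamma+1)/(2q)}$ for all integers $\gamma\ge0$, together with estimates for derivatives. Li \cite{Li} recently proved this rate for the kernels $|x\cdot y|^\gamma$ with real $\gamma\ge1$. None of these three upper bounds quantifies the dependence on $q$. In the opposite regime, Reis and Rothvoss \cite{RR} showed that $O(d/\varepsilon^2)$ segments approximate a zonoid in $\RR^d$ with relative error $\varepsilon$.

Several of our tools come from this literature. Thinning a measure by partial coloring and chaining goes back to \cite{Mat}. Working with unequal weights is the idea of \cite{Siegel}, and fractional colorings that are exact on a subspace are used in \cite{Li}. Lemma~\ref{lem:thin} is an abstract form of these arguments. The proof of Lemma~\ref{lem:patch} is the random separation argument of Dudley \cite{Dudley}. Lemma~\ref{lem:select} plays the role usually given to the low crossing and packing theorems of Chazelle and Welzl \cite{CW} and Haussler \cite{Haussler}. That lemma and its use in Proposition~\ref{prop:relu} are the main new steps, and they are responsible for the sharp dependence on the dimension.

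\section{Set up}\label{sec:setup}

The symbols $c,c_1,\dots$ denote positive constants that depend only on the smoothness parameters at hand: $\alpha,r,R,u$, or $\theta,k$, or $\gamma$. They \textbf{never depend on a dimension}. A constant written $c_q$ may also depend on $q$. The values of $c$ and $c_q$ may change from one occurrence to the next.

\subsection{Metric spaces}
We write $\BB(y,\delta)$ for a closed ball, $\BB(A,\delta)=\bigcup_{y\in A}\BB(y,\delta)$, and $\Delta(A,\delta)$ for the closure of the complement of $\BB(A,\delta)$. A compact set $A$ is \textbf{$q$-dimensional} if there is $\mfc_A\ge1$ such that, for every $\epsilon\in(0,1]$, at most $\mfc_A\epsilon^{-q}$ balls of radius $\epsilon$ suffice to cover $A$. A set is \textbf{$\delta$-separated} if all its mutual distances exceed $\delta$. The notation $|\cdot|$ is used for both Euclidean norm and cardinality.

\subsection{Kernels}
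Write $G_x=G(x,\circ)$; we always assume $G_x\in C(\YY)$. Let $\Pi_0\subset\Pi_1\subset\cdots$ be finite dimensional subspaces of $C(\YY)$, with $\Pi_r=\Pi_{\lfloor r\rfloor}$ and $D_r=\dim\Pi_r$. For $A,Y\subset\YY$, put
$$E_r(A;g)=\inf_{P\in\Pi_r}\sup_A|g-P|,\qquad \|g\|_{Y,r}=\sup_{y\in Y,\ \delta>0}\delta^{-r}E_r(\BB(y,\delta)\cap Y;g).$$
The first class of kernels is that of \cite{MM}.

\begin{definition}
Let $T\subset\YY$. We write $G\in\mathcal G(\alpha,r,R,u,T)$ if there are compact sets $\Ex\subset T$ and a number $M$ such that, for all $x,x'\in\XX$ and $\delta>0$,
$$\sup_T|G_x-G_{x'}|\le M\rho_\XX(x,x')^\alpha,\qquad \|G_x\|_{\YY,r}\le M,\qquad \|G_x\|_{\Delta(\Ex,\delta),R}\le M\delta^{-u}.$$
Here $\rho_\XX$ is the metric of $\XX$. The least such $M$ is denoted by $|G|_{\mathcal G}$.
\end{definition}

The second class asks for approximation in the variable $x$, but only in the mean, and only on a portion of any given finite set. A \textbf{$(d,k)$-patch} in a Euclidean space is the image of $\RR^d$ under a polynomial map of degree at most $k$. Its linear span has dimension at most $\binom{d+k}k$, and its linear images are again $(d,k)$-patches.

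\begin{definition}\label{def:P}
Let $q,d,k\ge1$ be integers, $\theta,L>0$, and $\mfc\ge1$. A continuous kernel $G$ belongs to $\mathcal P(q,\theta,d,k;L,\mfc)$ if the following holds. For every finitely supported probability measure $\nu$ on $\YY$, every finite $X\subset\XX$, and every $\epsilon\in(0,1]$, there are a $(d,k)$-patch in $L^2(\nu)$ and a set $X'\subset X$ with $|X'|\ge\mfc^{-1}\epsilon^q|X|$, such that each $G_x$, $x\in X'$, is within $L\epsilon^\theta$ of a point of the patch.
\end{definition}

\begin{example}
Let $\XX$ be $q$-dimensional. Suppose that on every ball of radius $\epsilon$, each $G(\circ,y)$ is uniformly within $L\epsilon^\theta$ of a member of a fixed $d$-dimensional space of functions on $\XX$. The pigeonhole principle then shows that $G\in\mathcal P(q,\theta,d,1;L,\mfc_\XX)$.
\end{example}

\subsection{Measures}\label{sec:measures}
Measures are finite, signed and Borel, and may have atoms. The total variation measure is $|\tau|$, and $|\tau|_{TV}=|\tau|(\YY)$.

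Let $T=\supp(\tau)$. Kernels of either class are uniformly continuous on $\XX\times T$. Partition $T$ into finitely many Borel sets $U$ of small diameter, and place the mass $\tau(U)$ at a point of $U$. We call the resulting measure $\tau_0$ a \textbf{discretization} of $\tau$. The uniform distance between $f_{\tau_0}$ and $f_\tau$ can be made arbitrarily small. If the sets $U$ refine a partition $\{A_j\}$, then $|\tau_0|(A_j)\le|\tau|(A_j)$ for every $j$.

\section{Main Results}\label{sec:main}

Our first theorem improves \cite[Theorem~4.1]{MM}.

\begin{theorem}\label{thm:main}
Let $\alpha,u>0$, $R\ge r>0$, and let $Q,q\ge1$ and $0\le s\le q$ be integers. Let $\XX$ be $Q$-dimensional, $\tau$ be a measure with $q$-dimensional support $T$, and $G\in\mathcal G(\alpha,r,R,u,T)$. Assume that
\begin{equation}\label{eq:tube}
|\tau|(\BB(\Ex,\delta))\le\Theta|\tau|_{TV}\delta^{q-s},\qquad x\in\XX,\ \delta>0.
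\end{equation}
Put $N_0=128\,\mfc_T(D_R+1)$, $\ell_N=1+q^{-1}\log N$, and
\begin{equation}\label{eq:theta}
\theta=\min\left\{R,\ r+\frac{q-s}2,\ r+\frac{(q-s)(R-r)}{2u}\right\}.
\end{equation}
Then for $N\ge N_0$,
\begin{equation}\label{eq:main}
\err_N(\tau)\le c\,N_0^{\theta/q}(1+\Theta)^{1/2}\,|G|_{\mathcal G}|\tau|_{TV}\,\frac{(Q\ell_N+\log\mfc_\XX)^{1/2}}{N^{\frac12+\frac\theta q}},
\end{equation}
except that in the borderline case $q-s=2u$, $R>r$, the right side is multiplied by $\ell_N^{1/2}$.
\end{theorem}

\begin{remark}
In \cite[Theorem~4.1]{MM} it is also assumed that $\tau$ is non-atomic and vanishes on metric spheres, that $Q\ge q$, and that $a=(2R-2r)/(q-s+2u)<1$. The rate there is $\sqrt{\log N}\,N^{-1/2-\theta_0/q}$, where
$$\theta_0=R-ua=r+\frac{(q-s)(R-r)}{q-s+2u}.$$
Whenever $R>r$ and $s<q$, each of the three numbers in \eqref{eq:theta} is strictly larger than $\theta_0$. Otherwise $\theta=\theta_0=r$. The threshold for $N$ in \cite{MM} contains the factor $(q-s)^{q/(1-a)}$, which is replaced here by an absolute constant. Moreover, $N_0^{\theta/q}$ stays bounded even if $\mfc_TD_R$ grows exponentially with $q$.
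\end{remark}

The next theorem shows that neither the exponent nor the factor $\sqrt{\log N}$ in \eqref{eq:main} can be improved uniformly over the class. The measure in it satisfies all the additional assumptions of \cite{MM}.

\begin{theorem}\label{thm:sharp}
Let the parameters be as in Theorem~\ref{thm:main}, with $1\le s<q$, $u\ge R-r$ and $Q\ge5q\alpha/r$. Let $\YY=T=[-1,1]^q$ with the maximum metric, $\Pi_j$ be the polynomials of degree at most $j$, and $\tau$ be normalized Lebesgue measure. For every $N\ge2$ there are a $Q$-dimensional space $\XX$ with $\mfc_\XX=1$ and a kernel $G\in\mathcal G(\alpha,r,R,u,T)$ with $|G|_{\mathcal G}\le1$, such that \eqref{eq:tube} holds with $\Theta=1$ and
$$\dist_N(\tau)\ge c_q\sqrt{\log N}\;N^{-\frac12-\frac\theta q}.$$
\end{theorem}

In the borderline case, a gap of $\sqrt{\log N}$ remains between the two theorems. For the class $\mathcal P$, the logarithm and condition \eqref{eq:tube} both disappear.

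\begin{theorem}\label{thm:patch}
Let $G\in\mathcal P(q,\theta,d,k;L,\mfc)$, and $N_1=c_1\mfc\,d^{k+1}\log(2+\|G\|_\infty/L)$ with a suitable $c_1=c_1(\theta,k)$. Then for every measure $\tau$ on $\YY$ and every $N\ge N_1$,
$$\err_N(\tau)\le c\,N_1^{\theta/q}L\sqrt{q+d}\;|\tau|_{TV}\,N^{-\frac12-\frac\theta q}.$$
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{Approximation by ReLU networks}
Let $\gamma>0$ be real and $Q\ge q\ge1$. We regard the unit sphere $\Sp^q\subset\RR^{q+1}$ as a subset of $\Sp^Q$, and take $\XX=\Sp^Q$, $\YY=\Sp^q$, $G(x,y)=(x\cdot y)_+^\gamma$.

\begin{theorem}\label{thm:relu}
For every measure $\tau$ on $\Sp^q$ and every $N\ge1$,
\begin{equation}\label{eq:relu}
\err_N(\tau)\le c\,\max\bigl(1,q^{\frac{1-\gamma}2}\bigr)\,|\tau|_{TV}\,N^{-\frac12-\frac{2\gamma+1}{2q}}.
\end{equation}
If $N\ge c_2^q$, the maximum may be replaced by $q^{(1-\gamma)/2}$. The constants $c,c_2$ depend on $\gamma$ alone.
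\end{theorem}

By homogeneity, the same estimate holds on the unit ball of $\RR^q$ for the neurons $(w\cdot x+b)_+^\gamma$ with $|w|=1$, $|b|\le1$. Both the exponent and the constant in \eqref{eq:relu} are optimal, even among networks with unrestricted coefficients.

\begin{theorem}\label{thm:relulow}
{\rm(a)} There is a measure $\tau$ with $|\tau|_{TV}\le1$ such that $\dist_N(\tau)\ge c_qN^{-\frac12-\frac{2\gamma+1}{2q}}$ for all $N\ge1$.

{\rm(b)} We have
$$\sup_{N\ge1}\ \sup_{|\tau|_{TV}\le1}N^{\frac12+\frac{2\gamma+1}{2q}}\dist_N(\tau)\ge c\,\max\bigl(1,q^{\frac{1-\gamma}2}\bigr).$$
\end{theorem}

Thus the optimal rate holds for all $N$ with a constant independent of the dimension if and only if $\gamma\ge1$. Part (a) is included for completeness. It combines the harmonic analysis of \cite{BLM} with the classical device of a test function that vanishes at the nodes.

\subsection{Approximation of zonoids}
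A centered zonoid in $\RR^d$ is a compact convex set with support function $\int|x\cdot y|\dd\tau(y)$, where $\tau$ is a positive measure on $\Sp^{d-1}$. It is a sum of $N$ segments if $\tau$ is supported on $N$ points.

\begin{theorem}\label{thm:zonoid}
Let $d\ge2$ and $0<\varepsilon<1$. For every centered zonoid $Z\subset\RR^d$ there is a sum $Z'$ of at most
$$c\,d\,\varepsilon^{-\frac{2(d-1)}{d+2}}$$
segments with $(1-\varepsilon)Z\subset Z'\subset(1+\varepsilon)Z$. The constant $c$ is absolute.
\end{theorem}

This replaces the unspecified constant of \cite{Mat,Siegel} by $cd$. It also contains the bound $cd/\varepsilon^2$ of \cite{RR}, which our proof uses in the range where $\varepsilon$ is not exponentially small in $d$.

\section{Preliminaries for the Proofs}\label{sec:prelim}

The upper bounds in Section~\ref{sec:main} are obtained by repeatedly discarding a fixed fraction of the atoms of a discretization. Section~\ref{sec:thin} describes one such step. Section~\ref{sec:signs} bounds separated subsets of a patch, and Section~\ref{sec:select} prepares the treatment of the ReLU$^\gamma$ kernel.

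\subsection{Thinning a discrete measure}\label{sec:thin}
We use the partial coloring theorem of Lovett and Meka \cite{LM}.

\begin{lemma}\label{lem:LM}
Let $v_1,v_2,\ldots\in\RR^m$ and $\lambda_1,\lambda_2,\ldots\ge0$ satisfy $\sum_i\exp(-\lambda_i^2/16)\le m/16$. Then there is $\sigma\in[-1,1]^m$, with at least $m/2$ coordinates equal to $\pm1$, such that $|\sigma\cdot v_i|\le\lambda_i|v_i|$ for all $i$.
\end{lemma}

In \cite{LM} the family is finite and the coordinates are arbitrarily close to $\pm1$. The version above follows by compactness.

For a finitely supported positive measure $\nu$ and a subspace $V\subset L^2(\nu)$, let $\mathcal R(V)$ be the set of orthogonal projections of the functions $G_x$, $x\in\XX$, onto $V^\perp$. Its \textbf{radius} is the supremum of the norms of its elements.

\begin{lemma}\label{lem:thin}
Let $\tau$ be supported on exactly $n$ points, with $|\tau|_{TV}\le1$. Let $V\subset L^2(|\tau|)$ be a subspace containing the constants, with $\dim V\le n/128$. Let $\beta>0$ and $K\ge1$. Suppose that $\mathcal R(V)$ has radius at most $\beta$, and that for each integer $j\ge1$ its $2^{-j}\beta$-separated subsets have at most $ne^{Kj}$ elements. Then there is a measure $\tau'=(1+\sigma)\tau$, with $|\sigma|\le1$, which is supported on at most $7n/8$ points and satisfies
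$$\int v\dd|\tau'|=\int v\dd|\tau|\quad(v\in V),\qquad \sup_\XX|f_{\tau'}-f_\tau|\le c\beta\sqrt{K/n},$$
with an absolute constant $c$.
\end{lemma}

\begin{proof}
Let $I$ be the set of atoms of $|\tau|$ with mass at most $2/n$, so that $|I|\ge n/2$. We seek $\sigma\in[-1,1]^I$, extended by zero. For a function $g$, put $\hat g=(\tau(\{y\})g(y))_{y\in I}$. Then $\int\sigma g\dd\tau=\sigma\cdot\hat g$ and $|\hat g|\le\sqrt{2/n}\,\|g\|$, where the norm is that of $L^2(|\tau|)$.

Let $\mathcal R_0=\{0\}$, and for $j\ge1$ let $\mathcal R_j$ be a maximal $2^{-j}\beta$-separated subset of $\mathcal R(V)$. For $g\in\mathcal R_j$, choose $g^-\in\mathcal R_{j-1}$ with $\|g-g^-\|\le2^{1-j}\beta$. Assign the threshold $4\sqrt{(K+5)j}$ to the vector $\widehat{g-g^-}$. Also impose
$$\int\sigma v\dd\tau=\int\sigma v\dd|\tau|=0,\qquad v\in V,$$
by means of $2\dim V$ vectors with threshold $0$. Lemma~\ref{lem:LM} applies, because
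$$2\dim V+\sum_{j\ge1}ne^{Kj}e^{-(K+5)j}\le\frac n{64}+\frac n{e^5-1}\le\frac{|I|}{16}.$$
Replacing $\sigma$ by $-\sigma$ if necessary, we have $\sigma=-1$ at $n/8$ or more atoms. Since $|\tau'|=(1+\sigma)|\tau|$, only the error bound remains to be checked. Following the chain $g,g^-,\dots,0$ gives
$$\left|\int\sigma g\dd\tau\right|\le\sqrt{2/n}\sum_{j\ge1}4\sqrt{(K+5)j}\;2^{1-j}\beta\le c\beta\sqrt{K/n}$$
for $g\in\bigcup_j\mathcal R_j$, and hence for all $g\in\mathcal R(V)$ by density. If $g$ is the projection of $G_x$, then $\int\sigma g\dd\tau=f_{\tau'}(x)-f_\tau(x)$.
\end{proof}

\begin{remark}\label{rem:iterate}
The step preserves total variation and positivity. Suppose that it can be repeated as long as $n>N$, each time with error at most $Mn^{-1/2}$. Then we reach a measure with at most $N$ atoms, and the total error is at most $MN^{-1/2}\sum_{i\ge0}(7/8)^{i/2}\le16MN^{-1/2}$.
\end{remark}

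\subsection{Sign patterns and patches}\label{sec:signs}
By Warren's theorem \cite{Warren}, $m\ge d$ real polynomials $p_i$ of degree at most $k$ in $d$ variables have at most
\begin{equation}\label{eq:warren}
(4ekm/d)^d
\end{equation}
sign patterns without zeros. The same bound holds for the patterns $(\one[p_i>0])_{i\le m}$ on a finite set, as one sees by subtracting a small positive constant from each $p_i$.

By a \textbf{Gaussian half-space} we mean $\{v:g\cdot v+g_0>0\}$, where $(g,g_0)$ is a standard Gaussian vector. If $|v|,|v'|\le1$, then
\begin{equation}\label{eq:separate}
\prob(\text{the half-space contains exactly one of }v,v')\ge|v-v'|/(2\pi).
\end{equation}
Indeed, the probability is $\vartheta/\pi$, where $\vartheta$ is the angle between $(v,1)$ and $(v',1)$, and $2\sin\vartheta\ge|(v,1)\wedge(v',1)|\ge|v-v'|$.

\begin{lemma}\label{lem:patch}
Let $0<\delta\le1$. A $\delta$-separated subset of a $(d,k)$-patch that lies in the unit ball has at most $(200k/\delta)^{2d}$ elements.
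\end{lemma}

\begin{proof}
Let the subset have $n=z^d\ge2$ elements. Take $m=d+\lceil(4\pi/\delta)\log n\rceil$ independent Gaussian half-spaces. By \eqref{eq:separate}, a given pair is separated by none of them with probability at most $n^{-2}$. So some choice separates all pairs. Composing the $m$ affine functions with the parametrization of the patch and using \eqref{eq:warren}, we get
$$z\le4ek\bigl(2+(4\pi/\delta)\log z\bigr)\le200k\sqrt z/\delta.\qedhere$$
\end{proof}

\subsection{A subset that is rarely split}\label{sec:select}
Let $d=q+1\ge2$. For a finite nonempty $A\subset\RR^d$ and an open half-space $H$, put
$$p_A(H)=\frac{\min(|A\cap H|,|A\setminus H|)}{|A|},\qquad J_A(H)=\min\left(d,\log\frac1{p_A(H)}\right)\in[\log2,d].$$

\begin{lemma}\label{lem:select}
Let $X$ be a finite nonempty subset of a Euclidean sphere in $\RR^d$, $\lambda$ be a probability measure on open half-spaces, and $\epsilon,\kappa\in(0,1]$. Then there are $A\subset X$ and $t\ge1$ such that
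\begin{equation}\label{eq:select}
|A|=t^de^{-9d}\epsilon^q|X|,\qquad \int p_AJ_A^i\dd\lambda\le i!\,(t^\kappa/\kappa)^i\epsilon\quad(i=1,2,\dots).
\end{equation}
\end{lemma}

\begin{proof}
For nonempty $A\subset X$, define $t(A)>0$ by the equation in \eqref{eq:select}. Call $A$ \emph{large} if $t(A)\ge1$; in particular, $X$ is large. It suffices to find a large $A$ with
\begin{equation}\label{eq:expmoment}
\int p_A\left(\exp\bigl(\kappa\,t(A)^{-\kappa}J_A\bigr)-1\right)\dd\lambda\le\epsilon.
\end{equation}
Suppose that there is none. Consider the potential
$$W(A)=\exp\bigl(d\min(t(A)^{-\kappa},2)\bigr)\in[1,e^{2d}],$$
which does not decrease on passing to a subset. Let $A$ be large, $A'\subset A$, $|A'|=p|A|>0$, and $J=\min(d,\log(1/p))$. Then
$$t(A')^{-\kappa}=t(A)^{-\kappa}p^{-\kappa/d}\ge t(A)^{-\kappa}(1+\kappa J/d),$$
and the last expression is at most $2$. Hence
\begin{equation}\label{eq:jump}
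W(A')\ge W(A)\exp\bigl(\kappa\,t(A)^{-\kappa}J\bigr).
\end{equation}

Choose $x$ uniformly in $X$ and $H_1,H_2,\dots$ with law $\lambda$, all independently. Let $A_0=X$, and let $A_i$ consist of the points of $X$ that lie on the same side as $x$ of each of $H_1,\dots,H_i$. Let $\mathcal F_i$ be the $\sigma$-algebra generated by $H_1,\dots,H_i,A_1,\dots,A_i$. Given $\mathcal F_i$ and $H_{i+1}$, the point $x$ is uniform in $A_i$, so it falls in the smaller part with probability $p_{A_i}(H_{i+1})$. By \eqref{eq:jump} and the failure of \eqref{eq:expmoment},
$$\EE[W(A_{i+1})\mid\mathcal F_i]\ge(1+\epsilon)W(A_i)\qquad\text{whenever $A_i$ is large.}$$
Let $S$ be the first $i$ for which $A_i$ is not large. Then $(1+\epsilon)^{-\min(i,S)}W(A_{\min(i,S)})$ is a submartingale. Take $m=\lceil5d/\epsilon\rceil$, so that $(1+\epsilon)^m\ge2^{5d}\ge e^{3d}$. We obtain
$$1\le W(X)\le e^{2d}\bigl(\prob(S\le m)+e^{-3d}\bigr),$$
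and therefore $\prob(S\le m)\ge e^{-3d}$.

On the other hand, project the sphere stereographically from a point outside $X$. Each half-space is then described by a quadratic inequality in $q$ variables. By \eqref{eq:warren}, $H_1,\dots,H_m$ divide $X$ into at most $(8em/q)^q\le(96e/\epsilon)^q<e^{6d}\epsilon^{-q}$ classes. If $S\le m$, the class of $x$ has fewer than $e^{-9d}\epsilon^q|X|$ elements. Thus $\prob(S\le m)<e^{-3d}$, a contradiction.
\end{proof}

\section{Proofs of the Main Results}\label{sec:pfmain}

\subsection{Proof of Theorem~\ref{thm:main}}
We may assume $|G|_{\mathcal G}=|\tau|_{TV}=1$. Put $m=\min(q-s,\lceil2R+2u\rceil)$. Replacing $q-s$ by $m$ changes neither $\theta$ nor whether the borderline case occurs, and
$$|\tau|(\BB(\Ex,\delta))\le(1+\Theta)\delta^m,\qquad\delta>0.$$
Since $m$ is an integer bounded in terms of $R$ and $u$, our constants may depend on it.

\emph{Step 1. The subspace.}
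Let $\epsilon=(N_0/N)^{1/q}\le1$. Partition $T$ into at most $\mfc_T\epsilon^{-q}$ Borel sets $A_j\subset\BB(z_j,\epsilon)$. Let $V$ consist of the functions that agree on each $A_j$ with an element of $\Pi_R+\RR$. Then $\dim V\le N/128$.

\emph{Step 2. The radius.}
Let $\ell=\ell_N$ in the borderline case and $\ell=1$ otherwise. We claim that, with a suitable $c\ge1$,
\begin{equation}\label{eq:radius}
\sum_j|\tau|(A_j)E_R(A_j;G_x)^2\le\beta^2:=c(1+\Theta)\ell\,\epsilon^{2\theta},\qquad x\in\XX.
\end{equation}
We always have $E_R(A_j;G_x)\le\epsilon^r$, which settles the case $R=r$.

Let $R>r$, and let $w(y)$ be the distance from $y$ to $\Ex$ (infinite if $\Ex$ is empty). If $y\in A_j$ and $w(y)>4\epsilon$, then $\BB(z_j,\epsilon)\subset\Delta(\Ex,w(y)/2)$, and so $E_R(A_j;G_x)\le2^u\epsilon^Rw(y)^{-u}$. Put
$$b=\min(1,(R-r)/u),\qquad\delta=4\epsilon^b\ge4\epsilon.$$
The left side of \eqref{eq:radius} is at most
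$$(1+\Theta)\delta^m\epsilon^{2r}+4^u\epsilon^{2R}\int_{w>\delta}w^{-2u}\dd|\tau|.$$
Splitting into the shells $2^i\delta<w\le2^{i+1}\delta$ and the region $w\ge1$, we find
$$\int_{w>\delta}w^{-2u}\dd|\tau|\le1+c(1+\Theta)\sum_{i\ge0,\ 2^i\delta<1}(2^i\delta)^{m-2u}.$$
The sum is at most $c\delta^{m-2u}$ if $m<2u$, at most $c\ell_N$ if $m=2u$, and at most $c$ if $m>2u$. Since $\epsilon^{2R}\delta^{-2u}\le\epsilon^{2r}$ and $\theta=\min(R,r+bm/2)$, this proves \eqref{eq:radius}.

\emph{Step 3. Thinning.}
Let $\tau_0$ be any measure supported on exactly $n>N$ points of $T$ and satisfying
\begin{equation}\label{eq:cells}
|\tau_0|(A_j)\le|\tau|(A_j)\quad\text{for all }j.
\end{equation}
By \eqref{eq:radius}, the set $\mathcal R(V)\subset L^2(|\tau_0|)$ has radius at most $\beta$, and $\beta\ge\epsilon^R$. By H\"older continuity, a $2^{-j}\beta$-separated subset of $\mathcal R(V)$ comes from a $2\eta$-separated subset of $\XX$, where $2\eta=(2^{-j}\epsilon^R)^{1/\alpha}$. Its cardinality is therefore at most $\mfc_\XX\eta^{-Q}\le e^{Kj}$, where $K=c(Q\ell_N+\log\mfc_\XX)$.

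Thus Lemma~\ref{lem:thin} applies. The new measure again satisfies \eqref{eq:cells}, because $V$ contains the indicators of the sets $A_j$. Starting from arbitrarily fine discretizations and using Remark~\ref{rem:iterate}, we get $\err_N(\tau)\le c\beta\sqrt{K/N}$, which is \eqref{eq:main}.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\emph{Step 1. A family of sign vectors.}
Let $n\ge2$ be a power of $2$. We construct $\Xi\subset\{\pm1\}^n$ with $|\Xi|\le n^5$ and
\begin{equation}\label{eq:Xi}
\max_{\xi\in\Xi}|\xi\cdot v|\ge\Bigl(\frac{\log_2n}{6n}\Bigr)^{1/2}\sum_i|v_i|,\qquad v\in\RR^n.
\end{equation}
Write $n=ln'$, where $l$ is a power of $2$ with $\frac12\log_2n<l\le\log_2n$. Let $\eta\in\{\pm1\}^{n'}$ be a random vector with $4$-wise independent uniform coordinates, taking at most $(n')^4$ values. For example, take $\eta_i=(-1)^{\mathrm{Tr}\,P(i)}$, with $P$ a uniformly random polynomial of degree at most $3$ over the field with $n'$ elements. For $z\in\RR^{n'}$ we have $\EE(\eta\cdot z)^2=|z|^2$ and $\EE(\eta\cdot z)^4\le3|z|^4$. By H\"older's inequality,
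$$\EE|\eta\cdot z|\ge|z|/\sqrt3\ge(3n')^{-1/2}\sum_i|z_i|.$$
Let $\Xi$ consist of all vectors $(\pm\eta,\dots,\pm\eta)$ with $l$ blocks. If $v$ has the blocks $v^{(1)},\dots,v^{(l)}$, the maximum in \eqref{eq:Xi} is at least $\sum_j\EE|\eta\cdot v^{(j)}|$. This gives \eqref{eq:Xi}.

\emph{Step 2. The kernel.}
Let $m=q-s$, and let $\epsilon$ be the largest integer power of $2$ with $\epsilon^{-q}\ge4N$. If $m<2u$, let $\delta$ be the least integer power of $2$ with $\delta\ge\epsilon^{(R-r)/u}$. Otherwise let $\delta=1$. Put $a=\epsilon^R\delta^{-u}$. In both cases,
\begin{equation}\label{eq:amplitude}
\epsilon\le\delta\le1,\qquad a\le\epsilon^r,\qquad a\delta^{m/2}\ge c\,\epsilon^\theta.
\end{equation}
Tile $\YY$ by $\delta^{-m}$ slabs $(z+[-\delta,\delta]^m)\times[-1,1]^s$. Tile each slab $S$ by $n=\delta^m\epsilon^{-q}\ge1/\epsilon$ cubes of side $2\epsilon$, with centers $y_{S,i}$. Fix a nonzero $\phi\in C_c^\infty((-1,1)^q)$ with $0\le\phi\le1$, and put $\phi_{S,i}=\phi((\circ-y_{S,i})/\epsilon)$.

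Let $\XX$ be the set of pairs $x=(S,\xi)$, $\xi\in\Xi$, with all mutual distances equal to $\epsilon^{r/\alpha}$. Since $|\XX|\le\epsilon^{-5q}\le(\epsilon^{r/\alpha})^{-Q}$, we may take $\mfc_\XX=1$. Define
$$G_x=a\sum_{i=1}^n\xi_i\phi_{S,i},\qquad\Ex=\{z\}\times[-1,1]^s.$$
Then \eqref{eq:tube} holds with $\Theta=1$, and the H\"older constant is at most $2$. Taylor's theorem gives, for $p\in\{r,R\}$,
$$E_p(\BB(y,t);G_x)\le c_qa\min\bigl(1,(t/\epsilon)^{\lfloor p\rfloor+1}\bigr)\le c_qa(t/\epsilon)^p.$$
So $\|G_x\|_{\YY,r}\le c_q$ and $\|G_x\|_{\YY,R}\le c_q\delta^{-u}$. Also, $G_x$ vanishes on $\Delta(\Ex,t)$ for $t\ge\delta$. Hence $|G|_{\mathcal G}\le c_q$.

\emph{Step 3. The lower bound.}
Let $\tau'$ be supported on at most $N$ points. The interior of some slab $S$ contains at most $N\delta^m\le n/4$ of them. So at least $3n/4$ of the numbers $v_i=\int\phi_{S,i}\dd(\tau-\tau')$ equal $\epsilon^q\int\phi\dd\tau$. By \eqref{eq:Xi} and \eqref{eq:amplitude},
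$$\sup_\XX|f_\tau-f_{\tau'}|\ge c_qa\epsilon^q\sqrt{n\log n}\ge c_q\epsilon^{q/2+\theta}\sqrt{\log(1/\epsilon)}\ge c_q\sqrt{\log N}\,N^{-\frac12-\frac\theta q}.$$
Dividing $G$ by its seminorm completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:patch}}
By Section~\ref{sec:measures} and scaling, we may assume that $|\tau|_{TV}=1$ and that $\tau$ is supported on exactly $n>N$ points. We work in $L^2(|\tau|)$.

\emph{Step 1. Separated sets.}
Let $\mathcal R(V)$ have radius at most $\beta$, and let $\delta=L\epsilon^\theta$ with $0<\epsilon\le1$. Suppose that $X\subset\XX$ indexes a $3\delta$-separated subset of $\mathcal R(V)$. Definition~\ref{def:P} gives $X'\subset X$ and, for each $x\in X'$, a point of one patch within $\delta$ of $G_x$. The projections of these points onto $V^\perp$ lie in a patch, are $\delta$-separated, and have norms at most $\beta+\delta$. By Lemma~\ref{lem:patch},
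\begin{equation}\label{eq:packing}
|X|\le\mfc\epsilon^{-q}\bigl(200k(1+\beta/\delta)\bigr)^{2d}.
\end{equation}

\emph{Step 2. Subspaces.}
For $i\ge0$ put $\delta_i=L2^{-i\theta}$ and $M_i=\mfc2^{iq}$. Let
$$D=\binom{d+k}k,\qquad\Lambda=2d\log\bigl(200k(1+2^{\theta+2}+\|G\|_\infty/L)\bigr).$$
Let $V_{-1}$ be the constants, so that $\mathcal R(V_{-1})$ has radius at most $\|G\|_\infty$. We construct $V_i\supset V_{i-1}$ such that $\mathcal R(V_i)$ has radius at most $4\delta_i$.

Let $X$ index a maximal $3\delta_i$-separated subset of $\mathcal R(V_{i-1})$. By \eqref{eq:packing}, $|X|\le M_ie^\Lambda$. Apply Definition~\ref{def:P} to $X$ with $\epsilon=2^{-i}$, remove $X'$, and repeat with what is left. Each round removes at least the fraction $1/M_i$, so at most $M_i$ points remain after $\lceil M_i\Lambda\rceil$ rounds. Let $V_i$ be spanned by $V_{i-1}$, the patches used, and the functions $G_x$ for the remaining points.

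Each $G_x$, $x\in X$, is within $\delta_i$ of $V_i$. By maximality, each $G_x$, $x\in\XX$, is within $4\delta_i$ of $V_i$. The dimension has increased by at most $3D\Lambda M_i$, whence $\dim V_i\le7D\Lambda M_i$.

\emph{Step 3. Thinning.}
Choose $c_1$ so that $N_1\ge896D\Lambda\mfc$. Let $i\ge0$ be the largest integer with $N_12^{iq}\le n$. Then $\dim V_i\le n/128$, $M_i\le n$, and
$$\beta:=4\delta_i\le cL(N_1/N)^{\theta/q}.$$
For $j\ge1$, use \eqref{eq:packing} with $\delta=2^{-j}\beta/3$. The corresponding $\epsilon$ satisfies $2^{-i-j/\theta}\le\epsilon\le1$. So the $2^{-j}\beta$-separated subsets of $\mathcal R(V_i)$ have at most
$$M_i2^{jq/\theta}\bigl(200k(1+3\cdot2^j)\bigr)^{2d}\le ne^{c(q+d)j}$$
elements. Lemma~\ref{lem:thin} now applies, with error at most $cL(N_1/N)^{\theta/q}\sqrt{(q+d)/n}$. The whole argument can be repeated for the new measure, and Remark~\ref{rem:iterate} finishes the proof.\qed

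\section{Proofs of the theorems in Section~\ref{sec:examples}}\label{sec:pfex}

Throughout this section, $d=q+1$ and $G(x,y)=(x\cdot y)_+^\gamma$ with $y\in\Sp^q$.

\subsection{The ReLU kernel belongs to the class $\mathcal P$}

\begin{proposition}\label{prop:relu}
Let the compact set $\XX\subset\RR^d$ lie both on a Euclidean sphere and in a ball of radius $1$. Then
$$G\in\mathcal P\bigl(q,\ \gamma+\tfrac12,\ d,\ \lceil2\gamma\rceil;\ cd^{-\gamma/2},\ c^d\bigr).$$
\end{proposition}

The idea is as follows. The kernel becomes a polynomial in $x$ once we know on which side of each hyperplane $x\cdot y=b$ the point $x$ lies. We guess the side from a noisy copy $w$ of $x$ when the hyperplane is far from $w$, and by a majority vote in the set $A$ of Lemma~\ref{lem:select} otherwise. A volume argument then shows that a single $w$ serves many points $x$.

\begin{proof}
Fix $\nu$, $X\neq\varnothing$ and $\epsilon$ as in Definition~\ref{def:P}. Put
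$$k=\lceil2\gamma\rceil,\qquad\kappa=\frac\gamma{2k}\le\frac14,\qquad h_0=\frac\epsilon{\sqrt d},\qquad\omega(v)=\min(v,1/v)^\gamma,$$
and note that $\int_0^\infty\omega(v)\dd v/v=2/\gamma$.

\emph{Step 1. Choice of $A$.}
Identify $(y,b)$ with the half-space $\{x:x\cdot y>b\}$. Let $\lambda_1$ be the probability measure $\frac\gamma2\omega(b/h_0)b^{-1}\dd b\dd\nu(y)$ on $b>0$. Let $\lambda_0$ be the law of a Gaussian half-space, translated by the center of the unit ball containing $\XX$. Apply Lemma~\ref{lem:select} with $\lambda=(\lambda_0+\lambda_1)/2$ to obtain $A$ and $t$, and put $h=h_0t^{-1/2}$.

Since $\omega(b/h)\le t^{\gamma/2}\omega(b/h_0)$ and $k\kappa=\gamma/2$, the case $i=k$ of \eqref{eq:select} gives
\begin{equation}\label{eq:moment}
\int\!\!\int_0^\infty p_A(y,b)J_A(y,b)^k\,\omega(b/h)\frac{\dd b}b\dd\nu(y)\le c\,t^\gamma\epsilon.
\end{equation}
Let $x,x'$ be independent and uniform in $A$. By \eqref{eq:separate} and the case $i=1$,
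$$\EE|x-x'|\le4\pi\int p_A\dd\lambda_0\le c\sqrt t\,\epsilon.$$
Let $g$ be a standard Gaussian vector in $\RR^d$, independent of $x$, and put $w=x+hg$. As $h\sqrt d\le\epsilon$, there is $x_0\in A$ with
\begin{equation}\label{eq:center}
\EE|w-x_0|\le c\sqrt t\,\epsilon.
\end{equation}
The event $\Omega=\{|g|\le3\sqrt d\}$ has probability at least $8/9$.

\emph{Step 2. Guessing the side.}
Fix $(y,b)$, and write $p=p_A(y,b)$, $J=J_A(y,b)$. If $|w\cdot y-b|>3h\sqrt J$, put $\xi_w(y,b)=\one[w\cdot y>b]$. Otherwise let $\xi_w(y,b)$ be the majority value on $A$ of the indicator of the half-space, with ties resolved as $0$. Let $F=F(y,b)$ be the event that $\xi_w(y,b)\ne\one[x\cdot y>b]$. We claim that
\begin{equation}\label{eq:guess}
\EE\left[\one_{\Omega\cap F}\Bigl(1+\frac{|x\cdot y-b|}h\Bigr)^{2k}\right]\le c\,pJ^k.
\end{equation}
The variable $z=g\cdot y$ is standard normal and independent of $x$. There are two ways for $F$ to occur.

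If $|w\cdot y-b|\le3h\sqrt J$, then $x$ is on the minority side, and $|x\cdot y-b|\le h(3\sqrt J+|z|)$. This contributes at most $p\,\EE(1+3\sqrt J+|z|)^{2k}\le cpJ^k$.

If $|w\cdot y-b|>3h\sqrt J$, then $b$ lies between $x\cdot y$ and $w\cdot y$. Hence $|z|>3\sqrt J$ and $|x\cdot y-b|\le h|z|$. When $J=d$, this is impossible on $\Omega$. When $J<d$, we have $p=e^{-J}$, and by the Cauchy--Schwarz inequality the contribution is at most $c\,\prob(|z|>3\sqrt J)^{1/2}\le cp$. Since $J\ge\log2$, this proves \eqref{eq:guess}.

\emph{Step 3. The patch.}
Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $b>0$ put $\phi(b)=b^\gamma\chi(b/h)$, $\psi(b)=b^\gamma-\phi(b)$, and
$$\pi_b(v)=\phi'(b)+\psi^{(k+1)}(b)\frac{(v-b)^k}{k!}.$$
Let $b_0=1+\max_\XX|x|$. Since $\psi$ vanishes near $0$, Taylor's formula gives
$$v_+^\gamma=\int_0^{b_0}\pi_b(v)\one[v>b]\dd b,\qquad v\le b_0.$$
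We have $|\phi'(b)|\le cb^{\gamma-1}\one[b\le2h]$ and $|\psi^{(k+1)}(b)|\le cb^{\gamma-k-1}\one[b\ge h]$. As $k\ge2\gamma$, it follows that
\begin{equation}\label{eq:pi}
|\pi_b(v)|\le ch^\gamma\Bigl(1+\frac{|v-b|}h\Bigr)^k\frac{\omega(b/h)}b.
\end{equation}
For each $w\in\RR^d$, define a polynomial map $P_w:\RR^d\to L^2(\nu)$ of degree at most $k$ by
$$P_w(\zeta)(y)=\int_0^{b_0}\pi_b(\zeta\cdot y)\,\xi_w(y,b)\dd b.$$
By \eqref{eq:pi} and the Cauchy--Schwarz inequality,
$$|G(x,y)-P_w(x)(y)|^2\le ch^{2\gamma}\int_0^\infty\one_{F(y,b)}\Bigl(1+\frac{|x\cdot y-b|}h\Bigr)^{2k}\omega(b/h)\frac{\dd b}b.$$
Integrating in $y$ and using \eqref{eq:guess} and \eqref{eq:moment}, we obtain
\begin{equation}\label{eq:meanerror}
\EE\bigl[\one_\Omega\|G_x-P_w(x)\|_{L^2(\nu)}^2\bigr]\le ch^{2\gamma}t^\gamma\epsilon=c\,d^{-\gamma}\epsilon^{2\gamma+1}.
\end{equation}

\emph{Step 4. Fixing $w$.}
For $w\in\RR^d$, let
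$$A_w=\bigl\{\zeta\in A:\|G_\zeta-P_w(\zeta)\|_{L^2(\nu)}\le c_3d^{-\gamma/2}\epsilon^{\gamma+1/2}\bigr\}.$$
By \eqref{eq:center}, \eqref{eq:meanerror} and Markov's inequality, we can choose $c_3$ so that, with probability at least $1/2$, both $x\in A_w$ and $|w-x_0|\le c_3\sqrt t\,\epsilon$. Given $x$, the density of $w$ is at most $(2\pi h^2)^{-d/2}$. The unit ball of $\RR^d$ has volume at most $(2\pi e/d)^{d/2}$. Therefore
$$\frac12\le\max_w\frac{|A_w|}{|A|}\,(2\pi h^2)^{-d/2}\Bigl(\frac{2\pi e\,c_3^2t\epsilon^2}d\Bigr)^{d/2}=\max_w\frac{|A_w|}{|A|}\,(\sqrt e\,c_3t)^d.$$
The factor $t^d$ cancels against the one in \eqref{eq:select}. So $|A_w|\ge c^{-d}\epsilon^q|X|$ for some $w$. Take $X'=A_w$ and the patch $P_w(\RR^d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}
The kernel depends only on the projection of $x$ onto $\RR^{q+1}$, and is positively homogeneous in it. So we may assume $Q=q$, and also $|\tau|_{TV}=1$.

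By Proposition~\ref{prop:relu}, Theorem~\ref{thm:patch} applies with $N_1\le c_2^q$. Then $N_1^{\theta/q}\le c$ and $L\sqrt{q+d}\le cq^{(1-\gamma)/2}$. This proves both assertions for $N\ge c_2^q$.

For $N<c_2^q$ we have $N^{(2\gamma+1)/(2q)}\le c$, so the rate $N^{-1/2}$ suffices, and the standard sampling argument provides it. Draw $y_1,\dots,y_N$ independently from $|\tau|$, and give $y_i$ the weight $N^{-1}(\mathrm d\tau/\mathrm d|\tau|)(y_i)$. By symmetrization, with independent random signs $\sigma_i$,
$$\err_N(\tau)\le\frac2N\,\EE\sup_{|x|=1}\Bigl|\sum_i\sigma_i(x\cdot y_i)_+^\gamma\Bigr|.$$
If $\varphi$ is $M$-Lipschitz on $[-1,1]$ and $\varphi(0)=0$, the contraction principle \cite[Theorem~4.12]{LT} gives
$$\EE\sup_{|x|=1}\Bigl|\sum_i\sigma_i\varphi(x\cdot y_i)\Bigr|\le2M\,\EE\Bigl|\sum_i\sigma_iy_i\Bigr|\le2M\sqrt N.$$
This settles the case $\gamma\ge1$. For $\gamma<1$, let $h=q^{-1/2}$ and write
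$$v_+^\gamma=\bigl(\max(v,h)^\gamma-h^\gamma\bigr)+\int_0^h\gamma b^{\gamma-1}\one[v>b]\dd b.$$
The first term is $h^{\gamma-1}$-Lipschitz. For the second we use the Vapnik--Chervonenkis bound $\EE\sup_H|\sum_i\sigma_i\one_H(y_i)|\le c\sqrt{dN}$ over half-spaces $H\subset\RR^d$ \cite[Section~8.3]{Ver}. Altogether,
$$\err_N(\tau)\le c\bigl(h^{\gamma-1}+h^\gamma\sqrt q\bigr)N^{-1/2}\le c\,q^{(1-\gamma)/2}N^{-1/2}.$$
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:relulow}}
We may take $Q=q$. Let $\mu$ be the uniform probability measure on $\Sp^q$.

(a) By the Funk--Hecke formula, the integral operator with kernel $G$ multiplies spherical harmonics of degree $j$ by
$$\lambda_j=\frac{c_q}{\Gamma\bigl(\frac{\gamma-j}2+1\bigr)\Gamma\bigl(\frac{\gamma+j+q+1}2\bigr)}.$$
This standard evaluation follows from Rodrigues' formula for $\gamma>j$, and from analytic continuation in general. Let $\zeta(y)$ be the first coordinate of $y$ if $\gamma$ is an even integer, and let $\zeta=1$ otherwise. If $j$ has the parity of $\zeta$, then $\gamma-j$ is not an even integer. For such $j$, the reflection formula and Stirling's formula give $|\lambda_j|\ge c_q(1+j)^{-\gamma-d/2}$.

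Put $\mathrm d\tau=\zeta\dd\mu$, and let $\tau'$ be supported on at most $N$ points. Let $n$ be the least integer with $D=\binom{n+q}q\ge2dN$, so that $n\le c_qN^{1/q}$. Choose an $L^2(\mu)$-orthonormal basis $p_1,\dots,p_D$ of the homogeneous polynomials of degree $n$, such that the first $D-N$ vanish on $\supp(\tau')$. Rotation invariance gives $\sum_{i\le D}p_i^2=D$ on $\Sp^q$. The polynomial $F=\zeta D^{-1}\sum_{i\le D-N}p_i^2$ vanishes on $\supp(\tau')$, and
$$\int F\dd\tau\ge\int\zeta^2\dd\mu-\frac ND\ge\frac1{2d}.$$
Moreover, $|F|\le1$, its degree is at most $2n+1$, and it has the parity of $\zeta$. Hence $F=\int G(x,\circ)\varphi(x)\dd\mu(x)$ with $\|\varphi\|_{L^2(\mu)}\le c_qn^{\gamma+d/2}$. Consequently,
$$\frac1{2d}\le\int F\dd(\tau-\tau')=\int\varphi\,(f_\tau-f_{\tau'})\dd\mu\le c_qN^{\frac12+\frac{2\gamma+1}{2q}}\sup_{\Sp^q}|f_\tau-f_{\tau'}|.$$

(b) If $\tau$ has mass $1/2$ at each of two antipodal points, then $f_\tau=1/2$ at both, whereas a single neuron vanishes at one of them. So $\dist_1(\tau)\ge1/2$.

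Next, a network with $q$ neurons vanishes at any unit vector orthogonal to its $q$ nodes. The function $f_\mu$ is constant. The second and fourth moments of $x\cdot y$ under $\mu$ are $1/d$ and at most $3/d^2$, so the Paley--Zygmund inequality gives $f_\mu\ge cq^{-\gamma/2}$. Hence $q^{1/2}\dist_q(\mu)\ge cq^{(1-\gamma)/2}$.\qed

\subsection{Proof of Theorem~\ref{thm:zonoid}}
By approximation and compactness, we may assume that $Z$ is a full dimensional sum of finitely many segments. The assertion is invariant under invertible linear maps. By Lewis' theorem \cite{Lewis}, we may thus assume that the support function of $Z$ is $\|x\|=\int|x\cdot y|\dd\tau(y)$, where $\tau$ is a finitely supported probability measure on $\Sp^q$ with $\int(x\cdot y)^2\dd\tau(y)=|x|^2/d$. In this position $|x|/d\le\|x\|\le|x|/\sqrt d$, and Ball's inequality \cite{Ball} states that $\vol\{x:d\|x\|\le1\}\le2^d/d!$.

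Let $B$ be the Euclidean unit ball and $\mathcal K=\{x:\|x\|\le d^{-1/2}\}$. Then
$$B\subset\mathcal K\subset\sqrt d\,B,\qquad\vol(\mathcal K)\le(2e/\sqrt d)^d\le e^d\vol(B).$$
A volume comparison shows that $2\mathcal K$ is covered by at most $(5e)^d$ unit balls. Hence the symmetric set
$$\XX=\bigl\{x\in2\mathcal K:|x|\in\{1,2,4,\dots\}\bigr\}$$
is a union of at most $(10e)^d$ sets of the kind in Proposition~\ref{prop:relu}. By the pigeonhole principle, the conclusion of that proposition holds for $\XX$, with $\gamma=1$ and larger absolute constants. Also $\|G\|_\infty\le2\sqrt d$. So Theorem~\ref{thm:patch} gives $\err_N(\tau)\le cN^{-(d+2)/(2(d-1))}$ for $N\ge c_4^d$.

Every ray from the origin contains a point $x\in\XX$ with $\|x\|\ge d^{-1/2}$. Since $|v|=v_++(-v)_+$, homogeneity yields a positive measure $\tau'$, supported on at most $N$ points, such that
\begin{equation}\label{eq:relative}
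\left|\int|x\cdot y|\dd\tau'(y)-\|x\|\right|\le c\sqrt d\,N^{-\frac{d+2}{2(d-1)}}\|x\|,\qquad x\in\RR^d,\ N\ge c_4^d.
\end{equation}

Put $M=d/\varepsilon^2$ and $M'=M^{(d-1)/(d+2)}\le d\,\varepsilon^{-2(d-1)/(d+2)}$. If $M\ge c_4^{4d}$, then $M'\ge M^{1/4}\ge c_4^d$, and \eqref{eq:relative} proves the theorem with $N=\lceil cM'\rceil$. If $M<c_4^{4d}$, then $M\le c_4^{12}M'$. In this case we apply \cite[Theorem~2]{RR}, which provides a sum $Z'$ of at most $cd/\varepsilon^2\le cM'$ segments with $(1-\varepsilon)Z\subset Z'\subset(1+\varepsilon)Z$.\qed

\end{document}
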